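# A Critical Population Size for Rank-One Evolution Strategies with Saturating Integer Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

EGGROLL (Sarkar et al., 2025) pretrains an int8 language model by evolution strategies, and finds that small populations train it poorly. We ask how far a better update rule, or optimiser state, could shrink the population. We study a matrix of $d$ weights in $\{-R,\dots,R\}$, with $N$ antithetic pairs per generation and i.i.d. bounded rank-one perturbations. Fitness differences are linearised and carry Gaussian noise comparable to the signal. The optimiser keeps $S$ bits, may replay every seed and may compute anything. It changes the weights by saturating additions and cannot read them.

For Lipschitz concave fitness at fixed relative accuracy, with $N,S\le d$ and $R$ above a constant, we prove that $O(d)$ evaluations suffice **if and only if $N+S=\Omega(d/R^2)$**. The transition is abrupt: for $R\le d^{1/5}$, reducing $N+S$ by a further factor $O(\log^3R)$ raises the cost to $\Omega(dR^2/\log R)$. Stateless rules need $\Omega(d)\exp(\Omega(d/(NR^2)))$ evaluations. On random linear fitness, EGGROLL's sign-and-threshold rule with $\pm1$ factors attains this exponent up to a constant when $\sqrt d/R\lesssim N\le d/R^2$. With real-valued weights, $N=1$ and $S=0$ already give $O(d)$.

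## 1 Introduction

Evolution strategies (ES) use only forward passes, so they can train a model in the number format in which it will be served. Sarkar et al. (2025) demonstrate this with EGG, a recurrent language model whose weights never leave int8. Their update keeps one sign from each antithetic pair and correlates these signs with rank-one perturbations. A weight moves by one bin when its correlation passes a threshold. They observe that populations near a million far outperform small ones, and they name optimiser state as important future work.

It is not clear whether the large population is needed. With real weights, a small population can be offset by a small learning rate, because the weights average the noise over time. An integer weight cannot take a small step, but there are many possible substitutes. An optimiser could round stochastically, anneal its threshold, correlate its moves across weights, or undo earlier moves. ES also has a cheap form of memory. Perturbations can be regenerated from seeds, so a few stored fitness values describe a dense update of all $d$ weights.

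We bound all of these devices together. We allow any rule that keeps $S$ bits between generations and adds integers to saturating weights without reading them. Under the rank-one sampling and noise model of Section 2, the deciding quantity is

$$\rho=\frac{d}{(N+S)R^2}.$$

For $R$ above a constant, the optimal $O(d)$ evaluations are achievable exactly when $\rho=O(1)$ (Theorem 1). At this threshold, a bit of state is worth a constant number of population members, and each extra bit of weight precision divides the requirement by four. The bounds match without logarithmic factors.

Below the threshold, seed replay fails abruptly. Once $S\ge\sqrt d$ and $\rho$ exceeds a constant times $\ln^3(ed/S)$, the cost is $d^2/S$ up to powers of $\ln(ed/S)$, whatever the precision (Theorem 2). With no state the cost is exponential in $\rho$, and a version of the EGG rule has the optimal exponent on the hard instances over a wide range of $N$ (Theorem 3). Finally, rules that read each weight separately, with boundedly many private bits per weight, still need $N+S=\Omega(d)$ to finish in $O(d)$ evaluations (Theorem 4).

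The lower bounds already hold for linear fitness. Their proof shows that a saturating counter is sensitive to only $O(R^2)$ of its independent inputs, however long it runs. We then restore independence by conditioning on the optimiser state at several time scales. At each scale, replay is shown to carry a large signal to only a few weights.

## 2 Preliminaries

### 2.1 Rank-One Evolution Strategies

We identify an $m\times n$ matrix, $n\le m$, with a vector of dimension $d=mn$. The weights start at $W_0=0$ and take values in $\mathbb I_R=\{-R,\dots,R\}$. Training runs for $T$ generations of $N\le d$ antithetic pairs. We count a pair as one *evaluation*, so the cost is $NT$.

**Assumption 1 (Bounded Rank-One Perturbations).** Evaluation $i$ uses $v_i=\mathrm{vec}(a_ib_i^\top)$. The entries of all $a_i$ and $b_i$ are i.i.d., symmetric, of unit variance and bounded by $\kappa$.

After rescaling, this includes the rounded and clipped Gaussians of EGG.

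**Assumption 2 (Noisy Differences).** Evaluation $i$ in generation $t$ returns

$$y_i=d^{-1/2}\langle\nabla f(W_{t-1}),v_i\rangle+\xi_i,$$

where the $\xi_i$ are independent standard normals.

For linear or quadratic $f$, the first term is exactly a rescaled antithetic difference. For other $f$ it is the limit of small perturbations.

### 2.2 Integer Optimisers

Let $\omega$ contain all perturbations, past and future, and any further random coins. It is independent of the fitness and the noise. Write $y^{(t)}\in\mathbb R^N$ for the results of generation $t$.

**Assumption 3 (Saturating Updates).** The optimiser has a state $s_t\in\{0,1\}^S$, with $S\le d$ and $s_0$ fixed. For arbitrary measurable maps $\Phi_t$,

$$(s_t,\Delta_t)=\Phi_t(s_{t-1},y^{(t)},\omega),\qquad\Delta_t\in\mathbb Z^d,\qquad W_t=\mathrm{clip}_R(W_{t-1}+\Delta_t).$$

Here $\mathrm{clip}_R$ projects each coordinate onto $[-R,R]$. Seeds, the clock and all computation within a generation are free.

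### 2.3 Measures of Success

Let $\mathcal F$ be the differentiable concave functions on $[-R,R]^d$ with $\|\nabla f\|\le2\sqrt d$. An optimiser is *$\varepsilon$-accurate* if

$$\max f-\mathbb Ef(W_T)\le\varepsilon Rd\qquad\text{for every }f\in\mathcal F.$$

The lower bounds need only a weaker form of success. Run the optimiser on $f(W)=\langle\theta,W\rangle$ with $\theta\sim\mathcal N(0,I_d)$, and define its *gain* as

$$\Gamma=\frac{\mathbb E\langle\theta,W_T\rangle}{Rd}\le\sqrt{2/\pi}.$$

Throughout, $\varepsilon\in(0,\frac12]$ is fixed and $d$ is sufficiently large. Positive constants $c,C$ depend only on $\kappa$ and $\varepsilon$, and may change between lines. Every $\varepsilon$-accurate optimiser has $\Gamma\ge\frac14$ (Lemma 1).

## 3 Related Work

### 3.1 Evolution Strategies for Quantised Models

Regenerating perturbations from seeds is used by Salimans et al. (2017). Xu et al. (2026) replay a window of stored rewards to rebuild the rounding residuals of quantised weights. Our upper bounds borrow this idea, and our lower bounds determine how much must be stored in our model. Kaya and Hashemi (2026) analyse the mean field and variance of EGGROLL with real weights. Cho and Han (2026) report that very small populations can work in LLM fine-tuning when rewards are not normalised. The obstruction here is different, since it holds under every fitness shaping.

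### 3.2 Lower Bounds for Precision and Memory

Li et al. (2017) show that stochastic rounding stalls as the learning rate decreases, and that larger batches help. Yang et al. (2019), Nikdan et al. (2026) and Wang and Mahoney (2026) prove error lower bounds for specific rounded gradient methods. Kim (2026) treats limits on the bits communicated per round. Our bounds concern arbitrary rules and the precision of the weights themselves.

Memory lower bounds such as those of Braverman et al. (2020) and Marsden et al. (2022) charge for all storage. In our problem the weights can hold the answer, and the difficulty lies in accumulating it. Cutting a computation at its memory states goes back to Borodin and Cook (1982), and Pătraşcu and Demaine (2006) use a dyadic hierarchy of time intervals. Our counter lemma is related to the coin problem for branching programs (Brody and Verbin, 2010). Theorem 4 uses a result of Chattopadhyay et al. (2018) from that literature.

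## 4 Two Integer Updates

Let $\mathrm{SR}$ denote unbiased stochastic rounding to an adjacent integer. Both rules below stop updating at a uniformly random time, chosen from $\omega$.

> **REPLAY UPDATE.** Hold the weights fixed for $K$ evaluations and store each $y_i$ as a constant-size integer $\hat y_i$. Regenerate the perturbations and add a stochastic rounding of $\alpha\frac{\sqrt d}K\sum_i\hat y_iv_i$ to the weights.

When the $K$ values do not fit in memory, we accumulate the sum only on a random subset of the weights. Appendix C.1 gives both versions in full.

> **THRESHOLD UPDATE.** In each generation compute $G=\sum_i\mathrm{sign}(y_i)v_i$, and set $\Delta_j=\mathrm{sign}(G_j)\,\mathbf 1\{|G_j|\ge\lambda\}$.

This is the EGG rule (Sarkar et al., 2025, Appendix H) with a fixed threshold $\lambda$. It uses no state.

## 5 Analysis

*The lower bounds are proved in Appendix B and the upper bounds in Appendix C.*

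### 5.1 The Critical Population

**Theorem 1 (Critical Population).** Let Assumptions 1–3 hold.

1. If $R\ge C$ and $N+S\ge Cd/R^2$, some $\varepsilon$-accurate optimiser has $NT\le Cd$.
2. For every $\beta\ge1$ there is $c_\beta>0$, depending only on $\beta$ and $\kappa$, such that $\Gamma\ge\frac14$ and $NT\le\beta d$ imply $N+S\ge c_\beta d/R^2$.

The order $d$ is optimal, because $\Gamma\ge\frac14$ always requires $NT\ge d/16$. One might expect the cost below the threshold to grow in proportion to the shortfall $\rho$. It grows much faster.

**Theorem 2 (Cost Below the Threshold).** Let Assumptions 1–3 hold, let $S\ge\sqrt d$, and put $D=\ln(ed/S)$. Every optimiser with $\Gamma\ge\frac14$ satisfies

$$NT\ge c\,d\,\min\left\{\exp(c\rho^{1/3}),\ \frac d{SD^4}\right\}.$$

If $R\ge C$, some $\varepsilon$-accurate optimiser has $NT\le Cd^2D/S$.

For $R\ge C$ and $S\ge\sqrt d$, these theorems give three regimes.

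**Regime I (Full Efficiency).** If $\rho\le c$, the cost is $\Theta(d)$.

**Regime II (Transition).** For $1\le\rho\le CD^3$, the lower bound rises as $\exp(c\rho^{1/3})$ until it meets the second term of the minimum. We do not determine the exact cost in this window.

**Regime III (Memory Limited).** If $\rho\ge CD^3$, the cost lies between $cd^2/(SD^4)$ and $Cd^2D/S$. Neither bound depends on $R$.

To see the size of the jump, suppose that $C\le R\le d^{1/5}$ and $N+S\le c_0d/(R^2\ln^3R)$ for a small constant $c_0$. Extra state can only help, so we may increase $S$ to $\lfloor c_0d/(R^2\ln^3R)\rfloor\ge\sqrt d$. Then $\exp(c\rho^{1/3})\ge R^2$ and $D=O(\ln R)$, so

$$NT\ge c\,dR^2/\ln R.$$

Losing a factor $O(\log^3R)$ in population and state therefore costs nearly a factor $R^2$ in evaluations.

### 5.2 Stateless Optimisers

**Theorem 3 (Exponential Cost Without State).** Let Assumptions 1–3 hold with $S=0$. Every optimiser with $\Gamma\ge\frac14$ satisfies

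$$NT\ge c\,d\exp\left(\frac{c\,d}{NR^2}\right).$$

Suppose also that the factors are uniform signs, $R\ge C$, and $C\sqrt d/R\le N\le d/R^2$. For a suitable $\lambda$, the threshold update attains $\Gamma\ge\sqrt{2/\pi}-\varepsilon$ with

$$NT\le d\exp\left(\frac{C\,d}{NR^2}\right).$$

In this range, and on random linear fitness, no stateless rule improves on thresholding by more than a constant in the exponent. A budget of $\beta d$ evaluations reduces the necessary population only by a factor of order $\log\beta$.

### 5.3 Other Number Formats

Weight decay and floating-point addition depend on the current weight, so they fall outside Assumption 3. To cover them, give each weight a private register with $Q$ states and a fixed initial state. The weight is a fixed function of its register, with values in $[-R,R]$. In place of $\Delta_t$, the map $\Phi_t$ now outputs an arbitrary transition function for each register. A register may also hold quantised momentum or a rounding residual, which is not charged to $S$.

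**Theorem 4 (Bounded Registers).** In this model, let Assumptions 1 and 2 hold, with $S\ge\max(N,\sqrt d)$. Then $\Gamma\ge\frac14$ implies $NT\ge c_Qd^2/(SD^4)$, where $c_Q>0$ depends only on $Q$ and $\kappa$.

Since $S$ can be padded, $O(d)$ evaluations require $N+S=\Omega(d)$ for every fixed $Q$.

## 6 Conclusion

For noisy rank-one ES with saturating integer updates, $O(d)$ evaluations are achievable exactly when population and state together reach order $d/R^2$. Storing recent fitness values is an optimal use of state at this threshold. Well below it, seed replay gains only powers of $\ln(ed/S)$ over training a subset of the weights at a time.

EGG has about $4.9$ million weights and $R=127$, so $d/R^2\approx300$. This lies between its smallest and largest populations. The comparison is only suggestive, since we analyse one matrix, do not optimise constants, and run no experiments. Three questions remain open: the exact cost in Regime II, noiseless evaluations, and optimisers that design their own perturbations.

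## A Notation and Standard Tools

Norms are Euclidean for vectors and spectral for matrices. The matrix $V$ has rows $v_1,\dots,v_{NT}$, and $V_I$ has the rows indexed by $I$. We use five known facts.

**(F1)** If $\mathbb P(|X|>x)\le2e^{-x^2/2\sigma^2}$ for all $x>0$, then $\mathbb E(|X|-z\sigma)_+^2\le4\sigma^2e^{-z^2/2}$ for $z\ge0$. This follows by integrating the tail.

**(F2)** A convex $\Omega$-Lipschitz function $\phi$ of independent variables in $[-\kappa,\kappa]$ satisfies $\mathbb P(\phi>\mathbb E\phi+x)\le e^{-x^2/(8\kappa^2\Omega^2)}$ (Boucheron et al., 2013, Theorem 6.10).

**(F3)** A $k\times n$ matrix with independent centred entries bounded by $\kappa$ has norm at most $C(\sqrt k+\sqrt n+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5).

**(F4)** Let $X_1,\dots,X_k\in\mathbb R^d$, $k\ge d$, be independent and isotropic. Suppose $\|X_i\|=O(\sqrt d)$ and all unit marginals have sub-exponential norm $O(1)$. Then $\|k^{-1}\sum_iX_iX_i^\top-I\|\le C\sqrt{d/k}$ with probability at least $1-2e^{-c\sqrt d}$ (Adamczak et al., 2011, Theorem 1).

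**(F5)** If $g:\{\pm1\}^M\to\{0,1\}$ is computed by an oblivious read-once branching program of width $Q$, then $\sum_k|\mathbb E[g(x)x_k]|\le C_Q\ln^Q(2M)$ for uniform $x$. This is the level-one case of the Fourier bound of Chattopadhyay et al. (2018).

Our perturbations satisfy $\mathbb Evv^\top=I$ and $\|v\|\le\kappa^2\sqrt d$. Let $X$ be a matrix and $p\ge2$. Applying the sub-Gaussian moment bound in $a$, Minkowski's inequality, and then the same bound in $b$ gives

$$\|a^\top Xb\|_{L^p}\le C\sqrt p\,\Big(\sum_j\|(Xb)_j\|_{L^p}^2\Big)^{1/2}\le Cp\|X\|_F.\tag{1}$$

So (F4) applies. For any $\Lambda\ge\max(1,NT/d)$, adding rows to $V$ until there are $\lceil\Lambda d\rceil$ shows that

$$\mathcal E=\{\|V\|^2\le C\Lambda d\}\quad\text{has}\quad\mathbb P(\mathcal E^c)\le2e^{-c\sqrt d}.\tag{2}$$

## B Lower Bounds

In this appendix $f(W)=\langle\theta,W\rangle$ with $\theta\sim\mathcal N(0,I_d)$. The observations then do not depend on the weights.

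### B.1 Gain as Correlation with the Noise

**Lemma 1.** Let $Z=V^\top\xi/\sqrt d$. Then $\Gamma=\mathbb E\langle Z,W_T\rangle/(Rd)\le\sqrt{NT/d}$. Moreover, an $\varepsilon$-accurate optimiser has $\Gamma\ge\frac14$.

*Proof.* Given $\omega$, the vectors $\theta-Z$ and $y$ are centred and jointly Gaussian. They are independent, because $\mathbb E[\theta y_i\mid\omega]=v_i/\sqrt d=\mathbb E[Zy_i\mid\omega]$. As $W_T$ is a function of $(y,\omega)$, the identity follows. The inequality is Cauchy–Schwarz with $\mathbb E\|Z\|^2=NT$ and $\|W_T\|\le R\sqrt d$.

For the last claim, $\mathbb E\max f=\sqrt{2/\pi}\,Rd$. The event $\|\theta\|>2\sqrt d$ has probability $O(1/d)$, and the regret is always at most $2R\sqrt d\|\theta\|$. Hence $\Gamma\ge\sqrt{2/\pi}-\varepsilon-O(d^{-1/2})\ge\frac14$. ∎

### B.2 Saturating Counters

A *saturating map with shift $\tau$* is a composition of maps $x\mapsto\mathrm{clip}_R(x+\Delta)$ on $\mathbb I_R$ whose integer increments sum to $\tau$. Such a map $F$ is nondecreasing and 1-Lipschitz. By induction, $F(x)$ is the projection of $x+\tau$ onto a fixed subinterval of $[-R,R]$. Consequently

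$$F(x)=\mathrm{median}\big(F(-R),\ \mathrm{clip}_R(x+\tau),\ F(R)\big),\tag{3}$$

and $F$ is constant if $|\tau|\ge2R$.

**Lemma 2 (Counter Sensitivity).** Let $(F_k,\tau_k,g_k)$, $k=1,\dots,M$, be independent triples. Suppose $F_k$ is a saturating map with shift $\tau_k$, and $|g_k|\le\eta$. Then $w=F_M\circ\dots\circ F_1(0)$ satisfies

$$\Big|\mathrm{Cov}\Big(w,\sum_kg_k\Big)\Big|\le520\,\eta R^2.$$

*Proof.* Let $w^{(k)}$ be the output after triple $k$ is replaced by an independent copy, whose shift is $\tau_k'$. Then $\mathrm{Cov}(w,g_k)=\mathbb E[(w-w^{(k)})g_k]$. It suffices to show that $\sum_k\mathbb E|w-w^{(k)}|\le520R^2$.

Define

$$H_k=F_M\circ\dots\circ F_{k+1},\qquad r_k=H_k(R)-H_k(-R),\qquad q_k=\mathbb E\min(|\tau_k-\tau_k'|,2R).$$

Let $x$ be the input to $F_k$, and put $\tilde w=H_k(\mathrm{clip}_R(x+\tau_k))$. By (3) and monotonicity, $w$ is the projection of $\tilde w$ onto $[H_{k-1}(-R),H_{k-1}(R)]$. Both this interval and $\tilde w$ lie in $[H_k(-R),H_k(R)]$, so $|w-\tilde w|\le r_k-r_{k-1}$.

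Resampling triple $k$ changes $\tilde w$ by at most $\min(|\tau_k-\tau_k'|,2R)\mathbf 1\{r_k>0\}$. Also, $r_k$ is independent of that triple and its copy. The differences $r_k-r_{k-1}$ sum to at most $2R$, so

$$\sum_k\mathbb E|w-w^{(k)}|\le4R+\sum_kq_k\,\mathbb P(r_k>0).\tag{4}$$

Consider a group of consecutive indices with $\sum q_k\ge256R^2$. Let $p$ be the probability that its composition is nonconstant. We claim that $p\le\frac12$.

If the composition is nonconstant, so is each of its maps and each initial composition. All its shifts and their initial sums then lie in $(-2R,2R)$. Put $\delta_k=\mathrm{clip}_{4R}(\tau_k-\tau_k')$. Comparing two independent copies of the group shows that the walk with steps $\delta_k$ stays in $(-4R,4R)$ with probability at least $p^2$.

The steps are independent and symmetric, and $\mathbb E\delta_k^2\ge q_k$ *because they are integers*. Stopped when it leaves that interval, the walk is a martingale bounded by $8R$. Hence

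$$64R^2\ge\sum_k\mathbb E\delta_k^2\cdot\mathbb P(\text{not stopped before step }k)\ge256R^2p^2,$$

which proves the claim.

Now form groups backwards from $M$, closing each as soon as its $q$-sum reaches $256R^2$. Every group has $q$-sum at most $258R^2$. For $k$ in the $j$th group, $r_k>0$ requires all $j-1$ later groups to be nonconstant. This has probability at most $2^{1-j}$. So (4) is at most $4R+516R^2$. ∎

### B.3 Conditioning on the State

Fix $\Lambda\ge\max(3,NT/d)$. Put $L=\ln\Lambda$ and $z=\sqrt{8L}$, so that $e^{-z^2/2}=\Lambda^{-4}$. Choose a positive multiple $K_0$ of $N$ and an integer $h\ge0$ with

$$2^hK_0\ge\Lambda^3S.\tag{5}$$

For $0\le\ell\le h$, cut the evaluations into consecutive *level-$\ell$ blocks* of length $2^\ell K_0$, followed possibly by one shorter block. Let $\mathcal G_\ell$ be generated by $\theta$, $\omega$ and the states at the ends of the full level-$\ell$ blocks. Then $\mathcal G_h\subset\dots\subset\mathcal G_0$.

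Given $\theta$ and $\omega$, the final state of a block $I$ is a function of its initial state and its noise $\xi_I$. Fixing the boundary states therefore restricts each $\xi_I$ to a set of its own. Thus, **given $\mathcal G_\ell$, the noises of the level-$\ell$ blocks are independent, and each block's weight updates are functions of its own noise.**

Let $u_I=\mathbb E[\xi_I\mid\mathcal G_\ell]$ for a level-$\ell$ block $I$. It is determined by $\theta$, $\omega$ and the two boundary states of $I$. It vanishes for the short block, and for all blocks when $S=0$.

We bound $u_I$ by the Gaussian level-one inequality. If $\xi_I$ is restricted to a set of measure $p$, Jensen's inequality gives

$$e^{\|u_I\|^2}\le\mathbb E[e^{\langle u_I,\xi_I\rangle}\mid\mathcal G_\ell]\le e^{\|u_I\|^2/2}/p.$$

For each initial state there are at most $2^S$ such sets. Hence $\mathbb P(\|u_I\|^2\ge x)\le2^Se^{-x/2}$, and

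$$\mathbb E\big[\|u_I\|^2\mathbf 1\{\|u_I\|^2>4S\}\big]\le6Se^{-S},\qquad\mathbb E\|u_I\|^2\le7S.\tag{6}$$

Finally, define

$$\zeta_I=V_I^\top u_I/\sqrt d,\qquad\eta=2\kappa^2z\sqrt{K_0/d},\qquad e_I=\zeta_I-\mathrm{clip}_\eta(\zeta_I).$$

**Lemma 3 (Multiscale Bound).** With $\mathcal E$ as in (2),

$$\Gamma\le C(h+1)R\sqrt{\frac{K_0L}d}+C\Big(\frac1d\sum_{\ell=0}^{h-1}\ \sum_{I\text{ at level }\ell}\mathbb E\,\mathbf 1_{\mathcal E}\|e_I\|^2\Big)^{1/2}+\frac C{\sqrt\Lambda}+2e^{-c\sqrt d}.$$

*Proof.* The event $\mathcal E^c$ contributes at most its probability to $\Gamma$. Since $\mathcal E$ depends only on $\omega$, the identity in Lemma 1 and the conditional arguments below may all be restricted to it.

Add a level $-1$ with the same blocks as level $0$, where $\mathcal G_{-1}$ contains all the randomness and $u_I=\xi_I$. Put $Z^\ell=\mathbb E[Z\mid\mathcal G_\ell]$. This is the sum of $\zeta_I$ over level $\ell$, and

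$$Z=Z^h+\sum_{\ell=-1}^{h-1}\big(Z^\ell-\mathbb E[Z^\ell\mid\mathcal G_{\ell+1}]\big).$$

Split $Z^\ell=X^\ell+Y^\ell$, where $X^\ell=\sum_I\mathrm{clip}_\eta(\zeta_I)$ and $Y^\ell=\sum_Ie_I$.

*Clipped parts.* Condition on $\mathcal G_{\ell+1}$. Each level-$(\ell+1)$ block has at most two children, and their vectors $\zeta_I$ are functions of its noise. It acts on each weight as a saturating map. Lemma 2, applied to each coordinate, gives

$$\big|\mathbb E\,\mathbf 1_{\mathcal E}\langle W_T,X^\ell-\mathbb E[X^\ell\mid\mathcal G_{\ell+1}]\rangle\big|\le1040\,\eta R^2d.$$

Summing over $\ell$ and dividing by $Rd$ gives the first term.

*Excess parts.* The vectors $Y^\ell-\mathbb E[Y^\ell\mid\mathcal G_{\ell+1}]$ are orthogonal in $L^2$ for different $\ell$. By conditional independence, each has second moment on $\mathcal E$ at most $2\sum_I\mathbb E\,\mathbf 1_{\mathcal E}\|e_I\|^2$.

At level $-1$, the coordinates of $\zeta_I$ are Gaussian given $\omega$, with variance at most $\kappa^4|I|/d$. By (F1), $\mathbb E\|e_I\|^2\le C|I|\Lambda^{-4}$, and these sum to at most $Cd\Lambda^{-3}$. Cauchy–Schwarz with $\|W_T\|\le R\sqrt d$ now gives the second term, plus $C\Lambda^{-3/2}$.

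*Top level.* We have $Z^h=V^\top u/\sqrt d$, where $u$ concatenates the level-$h$ vectors $u_I$. By (2), (5) and (6),

$$\mathbb E\,\mathbf 1_{\mathcal E}\|Z^h\|^2\le C\Lambda\cdot\frac{\Lambda d}{2^hK_0}\cdot7S\le\frac{Cd}\Lambda.$$

This contributes at most $C/\sqrt\Lambda$. ∎

### B.4 Replay Reaches Few Weights

The optimiser knows the perturbations, so $u_I$ can depend on them. We therefore need a bound on $e_I$ that is uniform over the possible $u_I$.

**Lemma 4 (Small Excess).** Suppose that $\sqrt d\le S\le K_0$ and $\Lambda\le d/S$. Every full block $I$ of length $K$, at a level $\ell\ge0$, satisfies

$$\mathbb E\,\mathbf 1_{\mathcal E}\|e_I\|^2\le CK\left(\frac{SD^3}d+\Lambda^{-3}\right).$$

*Proof.* The hypotheses give $L\le D$, $\Lambda\le S$, $n\le S$ and $S\le K\le\Lambda d$. Put $\sigma=2\kappa^2\sqrt S$, and define

$$\mathcal U=\{u\in\mathbb R^K:\|u\|^2\le4S,\ \|u\|_\infty\le z\},\qquad\phi(u)=\mathrm{dist}\big(V_I^\top u,[-z\sigma,z\sigma]^d\big).$$

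Stack the factors of the block as the rows of $A\in\mathbb R^{K\times m}$ and $B\in\mathbb R^{K\times n}$. Then $V_I^\top u=\mathrm{vec}(A^\top\mathrm{diag}(u)B)$.

Fix $B$ and $u\in\mathcal U$. By Hoeffding's inequality, each coordinate of $V_I^\top u$ satisfies the hypothesis of (F1). So $\mathbb E_A\phi(u)^2\le CSd\Lambda^{-4}$. As a function of $A$, $\phi(u)$ is convex and Lipschitz in the Frobenius norm, with constant at most

$$\Omega=\sup_{u\in\mathcal U}\|\mathrm{diag}(u)B\|.$$

To bound $\Omega$, take a unit vector $x$ and let $J$ index the $S$ largest values of $\langle b_i,x\rangle^2$. Every other value is at most $\|B_Jx\|^2/S$. Hence

$$\sum_iu_i^2\langle b_i,x\rangle^2\le(z^2+4)\|B_Jx\|^2.$$

There are at most $(eK/S)^S\le e^{2SD}$ sets $J$. A union bound in (F3) gives $\mathbb E\,\Omega^2\le CSLD$.

Take a net in $\mathcal U$ of mesh $2\sqrt S\Lambda^{-2}$ and size at most $(3\Lambda^2)^K$. By (F2) and a union bound,

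$$\mathbb E_A\max_{\text{net}}\phi^2\le C(Sd\Lambda^{-4}+\Omega^2KL).$$

On $\mathcal E$, moving to the nearest net point changes $\phi$ by at most $C\sqrt{Sd\Lambda^{-3}}$. Therefore

$$\mathbb E\,\mathbf 1_{\mathcal E}\sup_{\mathcal U}\phi^2\le CS(KD^3+d\Lambda^{-3}).\tag{7}$$

Now let $\bar u=\mathrm{clip}_z(u_I)\mathbf 1\{\|u_I\|^2\le4S\}$, which lies in $\mathcal U$. Each coordinate of $u_I$ is a conditional mean of a standard normal. Jensen's inequality, (F1) and (6) give

$$\mathbb E\|u_I-\bar u\|^2\le4K\Lambda^{-4}+6Se^{-S}\le CK\Lambda^{-4}.$$

Since $\eta\sqrt d\ge z\sigma$, we have $\sqrt d\,\|e_I\|\le\phi(\bar u)+\|V\|\,\|u_I-\bar u\|$. Square this, and apply (2), (7) and $S\le K$. ∎

### B.5 Proofs of the Lower Bounds

Suppose $\Gamma\ge\frac14$. Take $\Lambda=\max(NT/d,\Lambda_0)$, where the constant $\Lambda_0$ makes the terms $C/\sqrt\Lambda+2e^{-c\sqrt d}$ below at most $\frac18$. Lemma 1 gives $NT\ge d/16$, and so

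$$NT\ge c\,d\Lambda.\tag{8}$$

**Theorem 1, part 2.** Take $h=0$, and let $K_0$ be the least positive multiple of $N$ that is at least $\Lambda^3S$. Lemma 3 gives

$$\tfrac18\le CR\sqrt{(N+\Lambda^3S)L/d}.$$

Since $\Lambda\le\max(\beta,\Lambda_0)$, the claim follows. ∎

**Theorem 2.** If $\Lambda>d/S$, then (8) proves the bound. Otherwise, let $K_0$ be the least multiple of $N$ that is at least $S$, so that $K_0\le N+S$. Take $h=\lceil3\log_2\Lambda\rceil$.

The blocks at each level have total length at most $\Lambda d$. By Lemma 4, the expression under the second square root in Lemma 3 is at most

$$Ch\Lambda\big(SD^3/d+\Lambda^{-3}\big)\le C\big(\Lambda SD^4/d+\Lambda^{-1}\big).$$

Thus

$$\tfrac18\le CL^{3/2}R\sqrt{\frac{N+S}d}+CD^2\sqrt{\frac{\Lambda S}d}.\tag{9}$$

One of the two terms is at least $\frac1{16}$. So either $\ln\Lambda\ge c\rho^{1/3}$ or $\Lambda\ge cd/(SD^4)$. Apply (8). ∎

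**Theorem 3.** Take $h=0$ and $K_0=N$. Lemma 3 gives $\frac18\le CR\sqrt{NL/d}$, so $\ln\Lambda\ge c\rho$. Apply (8). ∎

**Theorem 4.** Saturation was used only through Lemma 2. For arbitrary transition maps on $Q$ states, we claim that its bound can be replaced by $C_Q\eta R\ln^Q(2M)$.

For each $k$, independently draw a sign $x_k$ with conditional mean $(g_k-\mathbb Eg_k)/(2\eta)$ given the $k$th input. These signs are independent and uniform, and $\mathrm{Cov}(w,g_k)=2\eta\,\mathbb E[wx_k]$.

We can generate the same joint law of signs and maps in another order. First draw two candidate maps for each $k$, from the conditional laws given $x_k=\pm1$. Then let independent uniform signs select between them. Given the candidates, the indicator of each final state is a width-$Q$ read-once branching program in $x$. Summing (F5) over the final states proves the claim.

As before, we may assume $\Lambda\le d/S$. Each level then has at most $2(d/S)^2$ blocks. Since $N\le S$, the first term in (9) becomes at most $C_QD^{Q+3/2}\sqrt{S/d}$.

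If $S/d$ is below a constant depending on $Q$, this is at most $\frac1{16}$. The second term and (8) then give the theorem. Otherwise the theorem follows from $NT\ge d/16$. ∎

## C Upper Bounds

### C.1 The Replay Update

We use the standard analysis of projected stochastic gradient ascent, with explicit accounting for memory.

**Quantising the fitness.** Fix the weights and put $g=\nabla f(W)$, so that $\sqrt d\,\mathbb E[yv]=g$. By (1), $\mathbb Ey^4\le C$. Let $\hat y=\mathrm{SR}(\mathrm{clip}_Uy)$ for an integer $U$, and put $\tilde g=\sqrt d\,\mathbb E[\hat yv]$.

The coordinates of $v$ are orthonormal in $L^2$. For a large enough constant $U$, Bessel's inequality gives

$$\|\tilde g-g\|\le\sqrt d\,\|(|y|-U)_+\|_{L^2}\le\frac{\sqrt{d\,\mathbb Ey^4}}U\le\frac{\varepsilon\sqrt d}8.\tag{10}$$

Each $\hat y$ occupies $q=\lceil\log_2(2U+1)\rceil$ bits.

**Chunks and epochs.** A *chunk* consists of $P=N(1+\lfloor S/(2qN)\rfloor)$ evaluations, so $c(N+S)\le P\le2d$. The values $\hat y_i$ from all but its last generation fit in $S/2$ bits. At the end of the chunk, replay the seeds to compute

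$$Y=\mathrm{SR}\Big(P^{-1/2}\sum_i\hat y_iv_i\Big)\in\mathbb Z^d.$$

Then $\mathbb EY=\sqrt{P/d}\,\tilde g$ and $\mathrm{Var}(Y_j)\le C$.

An *epoch* consists of $p$ chunks at fixed weights, and has $K=pP$ evaluations. Let $\hat g$ be $\sqrt{d/P}$ times the average of its vectors $Y$. If $K\le3d$, then

$$\mathbb E\hat g=\tilde g,\qquad\mathbb E\|\hat g\|^2\le9d+Cd^2/K\le C_1d^2/K$$

for a constant $C_1$. Set $K_*=C_1d/(\varepsilon^2R^2)$ and $p=\lceil K_*/P\rceil$. For $R\ge C$ we have $K_*\le d$, and so $K_*\le K\le3d$.

Before each epoch, draw a uniform set $J$ of $k$ coordinates from $\omega$. At its end, set $\Delta_j=\mathrm{SR}(\alpha\hat g_j)$ for $j\in J$, and $\Delta_j=0$ otherwise.

**Accuracy.** Let $w^*$ maximise $f$. Clipping cannot increase the distance to $w^*$, and rounding adds variance at most $\frac14$ per coordinate. An epoch taking $W$ to $W'$ therefore satisfies

$$\mathbb E\|W'-w^*\|^2\le\|W-w^*\|^2+\frac kd\Big(-2\alpha\langle\tilde g,w^*-W\rangle+\frac{C_1\alpha^2d^2}K+\frac d4\Big).$$

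Concavity and (10) give $\langle\tilde g,w^*-W\rangle\ge f(w^*)-f(W)-\varepsilon Rd/4$. Sum over $M$ epochs, and stop at the start of a uniformly chosen one. This yields

$$\frac{f(w^*)-\mathbb Ef(W_T)}{Rd}\le\frac\varepsilon4+\frac{Rd}{2\alpha Mk}+\frac{C_1\alpha d}{2KR}+\frac1{8\alpha R}.\tag{11}$$

Choose $\alpha=\varepsilon KR/(2C_1d)$ and $M=\lceil4C_1d^2/(\varepsilon^2Kk)\rceil$. Each term is at most $\varepsilon/4$, the last because $K\ge K_*$. The cost is $KM\le Cd^2/k$.

With real weights the last term of (11) is absent. Taking $K=1$ and $k=d$ then gives cost $O(d)$ with $N=1$ and $S=0$.

**Theorem 1, part 1.** If $N+S\ge Cd/R^2$, then $p=1$. Nothing is stored between chunks, so we may take $k=d$. ∎

**Theorem 2.** Take $k=\lfloor c_1S/D\rfloor$ for a small constant $c_1$. Between chunks we must store the running sum of the vectors $Y$ on $J$.

This sum has expected squared norm at most $Ckp\le Ckd/S$. The whole run has at most $Cd^2/(kS)$ chunks. Put $\Xi=Cd^3/(kS^2)$. By Markov's inequality and a union bound, all running sums have squared norm at most $k\Xi$, except with probability $\varepsilon/4$. Reset the sum to zero if it exceeds this limit. The range of $f$ is at most $4Rd$, so this adds at most $\varepsilon$ to (11).

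There are at most $(C\Xi)^{k/2}$ integer vectors within the limit. Storing one takes at most

$$Ck\big(D+\ln(S/k)\big)\le Cc_1\big(1+\ln(1/c_1)\big)S\le S/2$$

bits, when $c_1$ is small enough. The cost is $Cd^2/k\le Cd^2D/S$. Running the construction with $\varepsilon/2$ completes the proof. ∎

### C.2 The Threshold Update

The factors are now uniform signs. Let $\mu=\mathbb E[\mathrm{sign}(y)v\mid\theta]$.

**Lemma 5 (Mean of the Sign Update).** The error $e=\mu-\theta/\sqrt{\pi d}$ satisfies $\mathbb E\|e\|^2\le1/(2\pi d)$.

*Proof.* Given $v$, the variable $X=\langle\theta,v\rangle/\sqrt d$ is standard normal. Hence

$$\mathbb E\langle\theta,\mu\rangle=\sqrt d\,\mathbb E[X\,\mathrm{sign}(X+\xi)]=\sqrt{d/\pi},$$

and $\mathbb E\|e\|^2=\mathbb E\|\mu\|^2-1/\pi$.

For two independent perturbations, put $\chi=\langle v,v'\rangle/d=\langle a,a'\rangle\langle b,b'\rangle/(mn)$. Then $\mathbb E\chi^2=1/d$ and $\mathbb E\chi^4\le9/d^2$. Given $v$ and $v'$, the two observations are Gaussian with correlation $\chi/2$. Therefore

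$$\mathbb E\|\mu\|^2=\frac{2d}\pi\,\mathbb E[\chi\arcsin(\chi/2)].$$

Using $x(\arcsin x-x)\le x^4/5$ for $|x|\le\frac12$, we obtain

$$\mathbb E\|e\|^2\le\frac{2d}\pi\cdot\frac{\mathbb E\chi^4}{40}\le\frac1{2\pi d}.\qquad∎$$

**Theorem 3.** Set

$$k=\lceil64\pi\rho/\varepsilon^2\rceil,\qquad\lambda=\tfrac12\sqrt{kN},\qquad T=24^kR^2.$$

The hypotheses give $\rho\ge1$ and $k\le N$. The cost is $NT=24^kd/\rho\le de^{C\rho}$.

Condition on $\theta$, and call $j$ *good* if $|e_j|\le|\theta_j|/(2\sqrt{\pi d})$. Consider a good $j$, and assume by symmetry that $\theta_j>0$. Then $\mu_j\ge\theta_j/(2\sqrt{\pi d})$, and $G_j$ is a sum of $N$ independent signs with mean $\mu_j$.

Put $p_\pm=\mathbb P(\pm G_j\ge\lambda)$. The probabilities of $G_j=g$ and $G_j=-g$ have ratio $((1+\mu_j)/(1-\mu_j))^g$. Hence $p_+\ge e^{2\mu_j\lambda}p_-$.

We also have $p_+\ge24^{-k}$. By monotonicity, it suffices to check this for fair signs. Split them into $k$ groups of size at least $N/(2k)$. By the Paley–Zygmund inequality and symmetry, each group has sum at least $\sqrt{N/(4k)}$ with probability at least $\frac1{24}$.

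Let $X_t=R-W_{t,j}$ in the run without stopping. Clipping gives

$$\mathbb EX_{t+1}^2\le\mathbb EX_t^2-2(p_+-p_-)\mathbb EX_t+p_++p_-.$$

Sum over $0\le t<T$ and use $X_0^2/T=24^{-k}\le p_+$. At a uniformly random stopping time,

$$\mathbb EX\le\frac{p_++p_-}{p_+-p_-}\le\coth(\mu_j\lambda)\le1+\frac1{\mu_j\lambda}.$$

A good coordinate therefore contributes at most $|\theta_j|+2\sqrt{\pi d}/\lambda$ to the regret. Any other coordinate contributes at most $2R|\theta_j|\le4R\sqrt{\pi d}\,|e_j|$. Sum over $j$, average over $\theta$, and apply Lemma 5 with $\sum_j|e_j|\le\sqrt d\,\|e\|$:

$$\sqrt{2/\pi}-\Gamma\le\frac1R+4\sqrt{\frac{\pi\rho}k}+\frac3{\sqrt d}\le\varepsilon.$$

The last inequality holds for $R\ge4/\varepsilon$ and $d\ge144/\varepsilon^2$. ∎
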